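# RESONANCE AT THE SOLUTIONS OF A GENERIC MULTIOBJECTIVE OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breckner's maximum principle for multiobjective control of a Fredholm integral equation assumes that the linearized equation is uniquely solvable at the solution. We decide whether this assumption is generic when the states take values in $\mathbb R^n$ and the control set is compact. In Breckner's own class of data it holds generically at all local solutions, for any number of objectives. For data of class $C^r$ in all variables, $r\ge1$, and $d$ objectives, the kernel of the linearized equation at a local solution generically has dimension at most $\lfloor\sqrt{d-1}\rfloor$. This bound is attained on a nonempty open set of problems if the convex hull of the control set is a polytope other than a point.

*Mathematics Subject Classification.* 49K21, 90C29, 45G10, 54E52.

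## 1. Introduction

In [4], completing [3], W. W. Breckner proved a maximum principle for a multiobjective problem governed by a Fredholm integral equation. His condition (j) requires the linearized state operator $A$ to be bijective at the local solution, and his Hamiltonian is defined by means of $A^{-1}$. We speak of *resonance* when (j) fails. Since the solution is not known in advance, one would like to know whether a typical problem satisfies (j) at all its local solutions. Folds of the state equation persist under perturbation, so the question is whether the Pareto set can avoid them.

We answer it for states with values in $\mathbb R^n$ and compact control sets. Let $d$ be the number of objectives, counted as in Section 2. Generically, the objective values of the solutions with $\dim\ker A\ge k$ form a set of dimension at most $d-1-k^2$, empty if this number is negative (Theorem 2). For $C^r$ data, $r\ge 1$, and control sets whose convex hull is a nontrivial polytope, the estimate is sharp (Theorem 3). Thus two objectives already make resonance unavoidable on an open set. In the class of [4], where the data are $C^1$ in the state but only continuous in time and control, resonance generically disappears for every $d$ (Theorem 4).

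Genericity of the hypotheses of optimality conditions goes back to Spingarn and Rockafellar [15]; for general convex constraints see [6], [12]. The structure of generic Pareto sets and the rank of the objective map are studied in [8], [10], [11]. In bilevel programming, nondegeneracy of the lower level for *all* parameter values is known not to be generic [2]. Generic optimal control results such as [5] concern Cauchy problems, which have no resonance. We know of no earlier result on generic resonance at Pareto solutions.

Section 3 is of a classical kind. It combines ideas of Warga [17] and Robinson [13] with Schauder's theorem (compare [1]). For relaxed Fredholm problems see [14]. In Section 6 we borrow randomly disturbed payoffs from Harsanyi [9], and the separation of small cubes by one linear form from Sprecher's version [16] of Kolmogorov's superposition theorem.

## 2. Notations

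Let $I=[0,1]$ and $X=C(I,\mathbb R^n)$, and let $V$ be a nonempty compact subset of a Banach space. Products carry the sum norm. Let $K_i\subseteq\mathbb R^{m_i}$ $(i=1,2,3)$ be nonempty convex cones, with $K_2,K_3$ closed, $\operatorname{int}K_1\ne\emptyset$ and $K_1\neq\mathbb R^{m_1}$. A star denotes a dual cone or a dual space. Fix $e\in\operatorname{int}K_1$ and put
$$m=m_1+m_2+m_3,\qquad Q=K_2\times K_3,\qquad d=\dim\operatorname{span}K_1^*.$$
For the Pareto order, $d=m_1$.

A *problem* is a pair $p=(\phi,\varphi)$ of functions $\phi(\sigma,\tau,w,v)\in\mathbb R^n$ and $\varphi(\tau,w,v)\in\mathbb R^m$, where $\sigma,\tau\in I$, $w\in\mathbb R^n$, $v\in V$. We use two kinds of spaces.

* $\mathcal P^0$ consists of the problems for which $\phi,\varphi,\phi_w,\varphi_w$ are continuous. This is the class of [4]; the equicontinuity assumption and condition (jj) made there are automatic in our setting.
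* If $V\subset\mathbb R^{n_0}$ and $1\le r\le\infty$, then $\mathcal P^r$ consists of the problems defined for all $v\in\mathbb R^{n_0}$ and of class $C^r$ in all variables.

These are Fréchet spaces under locally uniform convergence of the functions and the indicated derivatives. *Generic* means "on a residual set".

Let $\mathcal U$ be the set of relaxed controls, that is, of probability measures on $I\times V$ whose first marginal is Lebesgue measure. It is convex, and compact and metrizable in the weak* topology. It contains the ordinary controls. For $z=(x,\mu)\in X\times\mathcal U$ put
$$\Phi(z)=\int\phi(\cdot,\tau,x(\tau),v)\,d\mu,\qquad f(z)=(f_1(z),g(z))=\int\varphi(\tau,x(\tau),v)\,d\mu,$$
where $f_1(z)\in\mathbb R^{m_1}$, and
$$G=(\Phi-x,f_1,g),\qquad G_0=(\Phi-x,g),\qquad\Delta(z)=\operatorname{dist}(G_0(z),\{0\}\times Q).$$
A prime denotes differentiation with respect to the state. Put
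$$A(z)=\mathrm{Id}-\Phi'(z),\qquad\kappa(z)=\dim\ker A(z).$$
As $\Phi'(z)$ is compact, condition (j) says that $\kappa(z)=0$.

The pair $z$ is *feasible* if $\Delta(z)=0$. It *dominates* $z_0$ if $f_1(z)-f_1(z_0)\in\operatorname{int}K_1$. A feasible pair $z_0=(x_0,\mu_0)$ is a *local solution* (of radius $\rho>0$) if it is dominated by no feasible $(x,u)$ with $u$ a step function and $\|x-x_0\|\le\rho$. This notion includes the local solutions of [4], as well as those for measurable or relaxed controls.

A *multiplier* of a feasible pair $z_0$ is a nonzero $\Pi=(\psi,\lambda)$, with $\psi\in X^*$ and $\lambda=(\lambda_1,\lambda_g)\in K_1^*\times Q^*$, such that
$$\Pi G'(z_0)=0,\qquad\langle\lambda_g,g(z_0)\rangle=0,\qquad\Pi G(x_0,\nu)\le\Pi G(z_0)\quad(\nu\in\mathcal U).\tag{1}$$
The last condition says that $\mu_0$ is concentrated where $v$ maximizes
$$H(\tau,v)=\psi\big(\phi(\cdot,\tau,x_0(\tau),v)\big)+\langle\lambda,\varphi(\tau,x_0(\tau),v)\rangle.\tag{2}$$
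Under (j) we have $\psi=\lambda f'A^{-1}$, and $H$ is the Hamiltonian of [4]. A pair with a multiplier is an *extremal*. It is *abnormal* if some multiplier has $\lambda_1=0$.

## 3. A Necessary Optimality Condition

We need a condition that is uniform in the problem and does not presuppose (j).

**LEMMA 1.** *Let $p_j\to p$ in $\mathcal P^0$, and let $z_j=(x_j,\mu_j)$ satisfy $\sup\|x_j\|<\infty$ and $\Delta_j(z_j)\to0$. Along a subsequence, $z_j$ converges to a feasible pair $z$ of $p$, and $\kappa(z)\ge\limsup\kappa_j(z_j)$.*

*If $\|\Pi_j\|=1$ and $\|\Pi_jG_j'(z_j)\|\to0$, then a further subsequence of $(\Pi_j)$ has a weak\* limit $\Pi\ne0$, and $\Pi G'(z)=0$. If the $\Pi_j$ are multipliers, so is $\Pi$.*

*Proof.* By the Arzelà–Ascoli theorem, all $\Phi_j(z_j)$ and all $\Phi_j'(z_j)y$ with $\|y\|\le1$ lie in one compact subset of $X$. So we may assume that $z_j\to z$. Then $G_j(x_j,\nu_j)\to G(x,\nu)$ and $G_j'(z_j)y_j\to G'(z)y$ whenever $\nu_j\to\nu$ and $y_j\to y$.

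Choose in $\ker A_j(z_j)$ a basis of unit vectors, each at distance $1$ from the span of its predecessors. These vectors lie in the compact set, and their limits give the inequality for $\kappa$.

If $\Pi=0$, then $\lambda_j\to0$ and $\psi_j\to0$ uniformly on compact sets. Hence $\psi_j=\psi_j\Phi_j'+\lambda_jf_j'+o(1)$ tends to $0$ in norm, a contradiction. The other assertions follow by passing to the limit. ∎

In particular, local solutions exist whenever there are feasible pairs with $\|x\|<R$ and none with $\|x\|=R$. It suffices to maximize $\langle\lambda_1,f_1\rangle$ over these pairs, with $0\ne\lambda_1\in K_1^*$.

**LEMMA 2.** *Suppose that $p$ has no abnormal extremal with $\|x\|\le R$. Then there are $L,s_0>0$ such that the following holds for all problems in a $\mathcal P^0$-neighbourhood of $p$. If $z=(x,\mu)$, $\|x\|\le R$, $0<s\le s_0$ and $\Delta(z)\le s$, then some feasible $\tilde z=(\tilde x,u)$, with $u$ a step function, satisfies*
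$$\|\tilde x-x\|+\|f_1(\tilde z)-f_1(z)\|\le Ls.$$

*Proof. Step 1.* There is $c_0>0$ such that, for problems near $p$, $\|x\|\le R$ and $\Delta(z)\le c_0$, the closure of the convex set
$$\mathcal L=\{G_0'(z)y+G_0(x,\nu)-q\mid\|y\|\le1,\ \nu\in\mathcal U,\ q\in\{0\}\times Q\}$$
contains the ball of radius $c_0$ about $0$.

Otherwise separation gives $p_j\to p$, pairs $z_j$ with $\Delta_j(z_j)\le1/j$, and unit functionals $\Pi_j$ with $\sup_{\mathcal L_j}\Pi_j\le1/j$. Their second components lie in $Q^*$, and $\|\Pi_jG_{0,j}'(z_j)\|\le2/j$. Lemma 1, with $\lambda_1=0$, gives a feasible $z$ and $\Pi\ne0$ with $\Pi G_0'(z)=0$ and
$$\Pi G_0(x,\nu)\le0\le\langle\lambda_g,g(z)\rangle=\Pi G_0(z)\qquad(\nu\in\mathcal U).$$
So $z$ is abnormal, contrary to the hypothesis.

*Step 2.* We may assume that the data and their $w$-derivatives are uniformly bounded for $\|w\|\le R+2$. Choose $\delta\in(0,1]$, independently of the problem and of $z$, such that the vectors
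$$b+G_0'(z)b_X=(\Phi'(z)b_X,\ b_g+g'(z)b_X),\qquad b=(b_X,b_g),\quad\|b\|\le\delta,$$
have norm at most $c_0$. They form a relatively compact set, which has a finite $\delta/8$-net in $\mathcal L$. A partition of unity gives continuous maps $\hat y(b)$, $\nu(b)$, $q(b)$, each ranging in the convex hull of finitely many admissible elements, such that
$$\|G_0'(z)(\hat y(b)-b_X)+G_0(x,\nu(b))-q(b)-b\|\le\delta/4.$$
Take $q_0\in\{0\}\times Q$ within distance $s$ of $G_0(z)$. Put $t=4s/\delta$ and
$$x_b=x+t(\hat y(b)-b_X),\qquad\mu_b=(1-t)\mu+t\nu(b),\qquad q_b=(1-t)q_0+tq(b).$$
If the neighbourhood and $s_0$ are small, the remainder in the first-order expansion of $G_0(x_b,\mu_b)$ in $t$ is at most $t\delta/4$. Therefore
$$\|G_0(x_b,\mu_b)-q_b-tb\|\le3t\delta/4.$$

*Step 3.* Let $D_X\subset X$ be a compact convex set containing $0$ and all $\hat y(b)+(x-\Phi(\bar x,\nu))/t$ with $\|\bar x\|\le R+2$, $\nu\in\mathcal U$. The set $D=\{b\mid\|b\|\le\delta,\ b_X\in D_X\}$ is compact and convex.

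Partition $I$ into short intervals $I_i$, and $V$ into finitely many small Borel sets $V_l\ni v_l$. On $I_i$ let $u_b$ take the values $v_l$ on consecutive intervals of lengths $\mu_b(I_i\times V_l)$. Then $b\mapsto u_b\in\mathcal U$ is continuous. Since $\{x_b\mid b\in D\}$ is compact, fine partitions give $\|G(x_b,u_b)-G(x_b,\mu_b)\|\le t\delta/4$ on $D$.

The continuous map $b\mapsto b-(G_0(x_b,u_b)-q_b)/t$ has values of norm at most $\delta$, and its first component is $\hat y(b)+(x-\Phi(x_b,u_b))/t$. So it maps $D$ into $D$. By Schauder's theorem it has a fixed point $b$, and $\tilde z=(x_b,u_b)$ is as required. ∎

Put $\mathcal K=\{0\}\times\operatorname{cl}K_1\times Q$.

**THEOREM 1.** *Let $R,\rho>0$, and suppose that $p$ has no abnormal extremal with $\|x\|\le R+\rho$. There are $c,t_1>0$ such that, for all problems in a $\mathcal P^0$-neighbourhood of $p$, every local solution $z_0$ of radius $\rho$ with $\|x_0\|\le R$ satisfies*
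$$\operatorname{dist}\big(G(x,\mu)-(0,f_1(z_0)+te,0),\,\mathcal K\big)\ge ct\tag{3}$$
*whenever $\|x-x_0\|\le\rho/2$, $\mu\in\mathcal U$ and $0<t\le t_1$. Every feasible pair $z_0$ with this property has a multiplier with $\|\Pi\|=1$ and $\langle\lambda_1,e\rangle\ge c$.*

*Proof.* Apply Lemma 2 with radius $R+\rho$. Choose $c$ so that the closed ball of radius $(1+L)c$ about $e$ lies in $\operatorname{int}K_1$. Choose $t_1$ with $ct_1\le s_0$ and $Lct_1\le\rho/2$. If (3) failed, Lemma 2 with $s=ct$ would give a feasible pair with a step control that dominates $z_0$ and has its state within $\rho$ of $x_0$.

For the second assertion, put $\hat e=(0,e,0)$ and $\hat f=(0,f_1(z_0),0)$. Consider the convex set of all
$$\ell=G'(z_0)y+G(x_0,\nu)-\hat f-k\qquad(y\in X,\ \nu\in\mathcal U,\ k\in\mathcal K).$$
We have
$$G(x_0+ty,(1-t)\mu_0+t\nu)-\hat f\in t\ell+\mathcal K+o(t).$$
So (3) gives $\|\ell-s\hat e\|\ge cs$ for every $s>0$. The cone generated by the $\ell$ thus has distance at least $c$ from $\hat e$. Separation gives a unit $\Pi$ with $\Pi\hat e\ge c$ and $\Pi\ell\le0$ for all $\ell$. This implies $\lambda\in K_1^*\times Q^*$ and (1). ∎

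## 4. The Size of the Resonant Set

We call a problem *reducible* if
$$\phi(\sigma,\tau,w,v)=a(\sigma)\gamma(\tau,w,v),$$
where the $N$ columns of $a$ are linearly independent in $X$ and $\gamma,\varphi$ are polynomials in $w$. Such problems are dense in every $\mathcal P^r$. For $r\ge1$ use polynomials in all variables. For $r=0$ use partitions of unity in $\sigma,\tau,v$ and polynomials in $w$.

For a reducible problem, the polynomial maps
$$h_{\tau,v}(\xi)=\big(\gamma(\tau,a(\tau)\xi,v)-\xi,\ \varphi(\tau,a(\tau)\xi,v)\big)$$
lie in the space $\mathcal H$ of polynomial maps $\mathbb R^N\to\mathbb R^{N+m}$ of some bounded degree. Their integrals $h_\mu=\int h_{\tau,v}\,d\mu$ form a compact convex set $C$, and
$$G(a\xi,\mu)=(a\times\mathrm{Id})\,h_\mu(\xi).$$
Feasible states and $\ker A$ lie in $a\mathbb R^N$. So $\kappa$ is the corank of the upper $N\times N$ block of $h_\mu'(\xi)$, which we call the *Jacobian*. A multiplier $(\psi,\lambda)$ induces a *reduced multiplier* $(\psi a,\lambda)$. The latter is nonzero because $\psi=\psi\Phi'+\lambda f'$.

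For $k\ge0$ let $\Sigma_k(p)$ be the set of values $f_1(z)$ at the extremals with $\kappa(z)\ge k$.

**THEOREM 2.** *Let $0\le r\le\infty$. A generic $p\in\mathcal P^r$ has the following properties:*

(i) *no extremal is abnormal, and every local solution is an extremal;*

(ii) *$\Sigma_k(p)$ is empty if $k^2>d-1$, and has Hausdorff dimension at most $d-1-k^2$ otherwise.*

*Proof.* Restrict attention to $\|x\|\le R$. By Lemma 1, the corresponding part of $\Sigma_k(p)$ is compact and upper semicontinuous in $p$. Its emptiness is therefore an open condition, and so is a strict upper bound on its $s$-dimensional Hausdorff content. The absence of abnormal extremals is also open. Countably many such conditions express (ii) and the first half of (i); the second half then follows from Theorem 1. So it suffices to prove density.

Take a reducible problem, polynomial if $r\ge1$. Write $\zeta=(\xi,h)\in\mathbb R^N\times\mathcal H=\mathbb R^M$, and put $E(\zeta)=h(\xi)$ and $Z=\mathbb R^N\times C$. Let $a^+(\tau)=(\int a^Ta)^{-1}a(\tau)^T$. Adding $b+B(a^+(\tau)w,h_{\tau,v})$ to $(\gamma,\varphi)$ replaces $E(\zeta)$ by $E(\zeta)+b+B\zeta$. Here $(b,B)$ is an arbitrary parameter in $\mathbb R^P$, where $P=(N+m)(M+1)$.

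Consider an extremal of the perturbed problem, with value $y$ and reduced multiplier $\Pi=(\hat\psi,\lambda_1,\lambda_g)$. Put $J=dE(\zeta)+B$. Writing $\mathrm N$ for normal cones, we have
$$E(\zeta)+b+B\zeta=(0,y,q),\qquad-\lambda_g\in\mathrm N_Q(q),\qquad\Pi J=\zeta^*\in\mathrm N_Z(\zeta).\tag{4}$$
The graph of the normal cone of a closed convex set in $\mathbb R^M$ is a Lipschitz image of $\mathbb R^M$. This is Minty's parametrization $u\mapsto(\operatorname{pr}u,u-\operatorname{pr}u)$, where $\operatorname{pr}$ is the metric projection.

Suppose that $\lambda_1\ne0$ and $\kappa\ge k$, and count parameters.

* The pairs $(\zeta,\zeta^*)$ and $(q,\lambda_g)$ require $M$ and $m-m_1$ parameters.
* The vectors $\hat\psi,\lambda_1,y$ require $N+d+m_1$.
* The equation $\Pi J=\zeta^*$ determines a row of $J$ belonging to a nonzero component of $\lambda_1$. The Jacobian is a block of $J$ disjoint from this row, and lies in a finite union of manifolds of codimension at least $k^2$. So $J$ requires at most $(N+m-1)M-k^2$ parameters.

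These quantities determine $B$ and $b$ in a locally Lipschitz way. Hence the points $(b,B,\|\Pi\|,y)$ that occur form a set of Hausdorff dimension at most $P+d-k^2$.

Project this set onto its first $P+1$ coordinates. If $d-k^2<1$, the image is null. Otherwise almost every fibre has dimension at most $d-1-k^2$. Indeed, by Eilenberg's inequality [7, 2.10.25], a set of zero $(P+1+s)$-dimensional Hausdorff measure has almost all fibres of zero $s$-dimensional measure. Multipliers may be rescaled, so the fibre does not depend on $\|\Pi\|>0$. Thus, for almost all $(b,B)$, the extremals with $\lambda_1\ne0$ obey (ii).

If $\lambda_1=0$, solve for a row belonging to any nonzero component of $\Pi$, and impose no rank condition. The count gives dimension at most $P$. So almost no $(b,B)$ admits an abnormal extremal. ∎

## 5. Persistence of Resonance

**THEOREM 3.** *Suppose that the convex hull of $V\subset\mathbb R^{n_0}$ is a polytope with at least two vertices. Let $1\le r\le\infty$ and $1\le k^2\le d-1$. There is a nonempty open subset of $\mathcal P^r$ in which every problem has local solutions with $\kappa=k$ whose values $f_1$ form a set of Hausdorff dimension at least $d-1-k^2$.*

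*Their controls are step functions with values in two vertices, and they are locally undominated even by feasible relaxed pairs.*

*Proof.* We construct a smooth problem $p^0$ and prove the assertion in a $\mathcal P^1$-neighbourhood of it.

*Step 1: the model.* Take $\lambda^0$ in the relative interior of $K_1^*$. Complete it to a basis $\lambda^0,\dots,\lambda^{d-1}$ of $\operatorname{span}K_1^*$, with dual basis $e^0,\dots,e^{d-1}$. Take $q^0$ in the relative interior of $Q$, and an orthonormal basis $q^1,\dots,q^l$ of $Q^\perp$.

Put $s=d-1+l$, $t_i^0=i/(s+1)$ and $\pi(\tau)=\prod_{i=1}^s(\tau-t_i^0)$. Let $v_0,v_1$ be distinct vertices. For $t$ near $t^0$ let $u_t$ equal $v_1$ where $\prod(\tau-t_i)>0$, and $v_0$ where this product is negative.

Choose a smooth $\alpha:\mathbb R^{n_0}\to[0,1]$ equal to $i$ near $v_i$. Choose affine functions $\varrho_i$ with $\varrho_i(v_i)=0$ and $\varrho_i(v)\ge\|v-v_i\|$ on $V$. Let $\chi_i\ge0$ be smooth bumps with short disjoint supports, symmetric about $t_i^0$ and equal to $1$ there. Put
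$$H^0=\pi\alpha-\varrho_0\varrho_1,\qquad J(\mu)=\int H^0\,d\mu,\qquad y_i(\mu)=\int\chi_i\,(\alpha-\tfrac12)\,d\mu.$$
The control $u_{t^0}$ is the only maximizer of $J$, and $y(u_{t^0})=0$. At $t^0$ the derivative of $J(u_t)$ vanishes, while that of $y(u_t)$ is invertible. As $\mu$ varies, the $y_i$ range independently over intervals centred at $0$.

Relabel $y$ as $((y_{ij})_{i,j\le k},\bar y,\hat y)$, with $\bar y\in\mathbb R^{d-1-k^2}$ and $\hat y\in\mathbb R^l$, and relabel the bumps likewise. Choose a smooth $n\times k$ matrix $a$ whose first row is the $j$th unit vector on the support of each $\chi_{ij}$. For $x=a\xi$, the quantities $\xi_j$, $\xi_j^2$ and $y_{ij}\xi_j$ are integrals of constant multiples of $\chi_{jj}w_1$, $\chi_{jj}w_1^2$ and $\chi_{ij}(\alpha-\frac12)w_1$. These integrands define a reducible problem $p^0$ with reduced state equation
$$\tfrac12\xi_i^2+\sum_{j\ne i}y_{ij}\xi_j-y_{ii}=0\qquad(i=1,\dots,k)\tag{5}$$
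and with
$$f_1=Je^0+\sum_{i=1}^{d-1}\vartheta_ie^i,\qquad\vartheta=(M,\bar y),\qquad g=q^0+\sum_{i=1}^l\hat y_iq^i.$$
Here $M$ is the Jacobian of (5): its diagonal entries are the $\xi_i$, and its other entries are the $y_{ij}$. The only feasible pair with control $u_{t^0}$ is $z^0=(0,u_{t^0})$.

*Step 2: its multipliers.* Feasibility forces $\hat y=0$. Hence $g=q^0$, and every multiplier has $\lambda_g\in Q^\perp$.

If $R$ is small, a feasible pair with $\|x\|\le2R$ has all $y_{ii}$ interior to their ranges. For a multiplier with $\lambda_1=0$, varying $y_{ii}$ and $\hat y$ then gives $\psi a=0$ and $\lambda_g=0$, which is impossible. So Theorem 1 applies with $\rho=R/2$.

At $z^0$ write $\lambda_1=\sum c_i\lambda^i$. The first equation in (1) annihilates the $c_i$ belonging to the diagonal of $M$. The Hamiltonian is
$$c_0H^0+(\alpha-\tfrac12)\sum\omega_i\chi_i,$$
where the $\omega_i$ are the components of $-\psi a$, the remaining $c_i$ with $i\ge1$, and the numbers $\langle\lambda_g,q^i\rangle$. Its values at $(t_i^0,v_0)$ and $(t_i^0,v_1)$ agree, so all $\omega_i$ vanish. As $J$ does not depend on $x$, also $\psi=0$. Thus every multiplier of $z^0$ is a positive multiple of $(0,\lambda^0,0)$.

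*Step 3: nearby extremals.* Let $p_j\to p^0$ in $\mathcal P^1$, and let extremals $z_j$ of $p_j$ tend to $z^0$. We claim that eventually $\mu_j=u_{t^j}$, with $t^j\to t^0$.

By Lemma 1 and Step 2, after rescaling and passing to a subsequence, the multipliers tend weak* to $(0,\lambda^0,0)$. The state equation bounds the derivatives of the $x_j$. Since $\psi_j\to0$ uniformly on compact sets and $H^0$ does not involve $w$, formula (2) shows that $H_j\to H^0$ in $C^1$, locally in $(\tau,v)$.

Near $v_i$, the function $H^0(\tau,\cdot)$ decreases on $V$ at least linearly in $\|v-v_i\|$. Away from both vertices it stays uniformly below its maximum. Hence only $v_0$ and $v_1$ can maximize $H_j(\tau,\cdot)$ for large $j$. Finally, $H_j(\cdot,v_1)-H_j(\cdot,v_0)\to\pi$ in $C^1$, and $\pi$ has simple zeros. This proves the claim.

*Step 4: a family of feasible pairs.* Evaluate at $(x,u_t)$ the map
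$$\Psi_p(x,t)=\big(\Phi-x,\ (\langle\lambda^i,f_1\rangle)_{1\le i<d},\ (\langle q^i,g\rangle)_{1\le i\le l}\big).$$
It is of class $C^1$ near $(0,t^0)$, and depends continuously on $p$ in the $C^1$ norm. For $p^0$ its derivative at $(0,t^0)$ is Fredholm of index zero. By Step 1 it is injective, hence invertible.

So, for $p$ near $p^0$ and $\vartheta$ in a small ball, the equation $\Psi_p=(0,\vartheta,0)$ has exactly one solution in a fixed neighbourhood of $(0,t^0)$. The corresponding pair $z_p(\vartheta)$ is feasible, because $g$ lies in $\operatorname{span}Q$ and is close to $q^0$.

By the choice of $\lambda^0$, there is $c_*>0$ such that
$$\langle\lambda^0,w\rangle\ge c_*\|(\langle\lambda^i,w\rangle)_{i\ge1}\|\qquad(w\in K_1).$$
After shrinking the neighbourhoods, $\vartheta\mapsto\langle\lambda^0,f_1(z_p(\vartheta))\rangle$ has Lipschitz constant less than $c_*$. Therefore no member of the family dominates another.

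*Step 5: optimality.* For $(p,\vartheta)$ near $(p^0,0)$, no feasible pair with $\|x\|\le R$ dominates $z_p(\vartheta)$.

Suppose instead that such pairs $\tilde z_j$ dominate $z_{p_j}(\vartheta_j)$, where $(p_j,\vartheta_j)\to(p^0,0)$. Let $z_j$ maximize $\langle\lambda^0,f_1\rangle$ among the feasible pairs with $\|x\|\le R$ and $f_1\in f_1(\tilde z_j)+\operatorname{cl}K_1$. Then $z_j$ dominates $z_{p_j}(\vartheta_j)$ and is itself undominated in that ball. Every limit point maximizes $J$, so $z_j\to z^0$. By Theorem 1, $z_j$ is eventually an extremal. By Step 3 it belongs to the family of Step 4, a contradiction.

*Step 6: the kernel.* Write $X=a\mathbb R^k\oplus X_1$ with $X_1$ closed. For $p^0$, the operator $A$ is block triangular with diagonal blocks $-M$ and $\mathrm{Id}$. For $p$ near $p^0$, the $X_1$-block of $A(z_p(\vartheta))$ remains invertible. Let $-M_p(\vartheta)$ be its Schur complement, so that $\kappa=\dim\ker M_p(\vartheta)$.

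The continuous maps $M_p(M,\bar y)$ tend uniformly to $M$ on a small closed ball as $p\to p^0$. By Brouwer's theorem, for $p$ near $p^0$ and every small $\bar y$ there is a small $M$ with $M_p(M,\bar y)=0$. These solutions have $\kappa=k$, and a linear image of their values contains a ball in $\mathbb R^{d-1-k^2}$. ∎

**Remark.** At a resonant pair that is not abnormal, the Hamiltonian of [4] is undefined. Take $\psi\ne0$ with $\psi A=0$. Since $(\psi,0)$ is not a multiplier, $\psi(\phi(\cdot,\tau,x_0(\tau),v))\ne0$ on a nonempty open set of $(\tau,v)$. There the variational equation $Ah=\phi(\cdot,\tau,x_0(\tau),v)$ has no solution.

## 6. Removal of Resonance

**THEOREM 4.** *For every compact $V$ and every $d$, a generic problem in $\mathcal P^0$ satisfies condition* (j) *at all its local solutions.*

We shall record the Jacobian in additional coordinates of the state and confine the solutions to small balls about the points of a lattice. The Jacobian can then be corrected on each ball separately.

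*Proof.* Fix $R,\rho>0$. By Theorem 2, any nonempty open subset of $\mathcal P^0$ contains a nonempty open set $\mathcal O$ on which Theorem 1 holds with fixed $c,t_1$. Call a feasible pair *bad* if $\|x\|\le R$, $\kappa\ge1$, and it has property (3). By Lemma 1, the problems with a bad pair form a closed subset of $\mathcal O$.

It suffices to find one problem in $\mathcal O$ without a bad pair. Then (j) holds, on a dense open set of problems, at all local solutions of radius $\rho$ with $\|x\|\le R$. The theorem follows by taking $R=1/\rho=1,2,\dots$

*Step 1: preparation.* Choose a reducible problem in $\mathcal O$ of the form
$$(\gamma,\varphi)(\tau,w,v)=\sum_{i=1}^l\pi_i(v)\,(\gamma,\varphi)(\tau,w,v_i),\tag{6}$$
where $(\pi_i)$ is a continuous partition of unity on $V$ with $\pi_i(v_i)=1$.

Let $a$ have $N_0$ columns. Append $N_0^2$ zero columns to $a$ and as many zero components to $\gamma$. Put $N=N_0+N_0^2$, and split $a=(a^1,a^2)$, $\gamma=(\gamma^1,\gamma^2)$, $\xi=(\xi^1,\xi^2)$. We regard $\xi^2$ as a square matrix.

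Change $a$ slightly so that its first row is constant on each of $N+N_0$ short disjoint intervals, with values $\ell_1,\dots,\ell_{N+N_0}$ whose entries are algebraically independent over $\mathbb Q$. This has three consequences.

* The forms $\ell_1,\dots,\ell_N$ are linearly independent. So the problem is reducible, and $\Lambda=\{\xi\mid\ell_1\xi,\dots,\ell_N\xi\in\mathbb Z\}$ is a lattice.
* Each $\ell_{N+i}$ is injective on $\Lambda$.
* There are $b_1,\dots,b_{N_0}\in\mathbb R^{N_0}\times\{0\}$ with $\ell_{N+i}b_k=\delta_{ik}$.

For $s\in C^1(\mathbb R)$, we can add $s(\ell_i\xi)$ to any component of the reduced map. To do so, add the integrand $\chi(\tau)s(w_1)$, where $\chi$ is continuous, has integral $1$ and is supported in the $i$th interval. This perturbation is small in $\mathcal P^0$ if $s$ and $s'$ are uniformly small.

By Sard's theorem, after adding a small constant to $\gamma^1$, the Jacobian is invertible at every solution of the state equation for each constant control $v_i$.

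From now on, constants may depend on the choices already made. We shall choose small positive numbers $\varepsilon,\beta,\eta$, in this order. Replace $\gamma^2=0$ by
$$\gamma^2(\tau,w,v)=\eta\,\gamma^1_w(\tau,w,v)\,a^1(\tau).\tag{7}$$
This preserves (6). Let $h_{\tau,v}$ refer to the resulting problem, and put $\Xi=\{\xi\mid\|a\xi\|\le R\}$. By compactness, for all small $\eta$:

$(*)$ at the solutions $\xi\in\Xi$ for the constant controls $v_i$, the Jacobians have inverses bounded independently of $\eta$.

*Step 2: oscillation in time.* Let $\Omega$ be the product of $l$ open balls of radius $\eta^2$ about $0$ in $\mathbb R^{N+m}$, with normalized Lebesgue measure. Choose continuous maps $\omega^j:I\to\Omega$ such that the distribution of $(\tau,\omega^j(\tau))$ tends to the product measure. Rapidly varying step functions with interpolated jumps will do.

Add $\sum_i\pi_i(v)\omega_i^j(\tau)$ to $(\gamma,\varphi)$. By (6), the resulting set of polynomial maps is
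$$C_j=\Big\{\int_I\sum_i\alpha_i(\tau)\big(h_{\tau,v_i}+\omega_i^j(\tau)\big)\,d\tau\Big\},$$
where $\alpha$ runs through the measurable maps into the unit simplex. Its support function at $L\in\mathcal H^*$ is $\int\max_iL(h_{\tau,v_i}+\omega_i^j(\tau))\,d\tau$. Hence $C_j$ converges in the Hausdorff metric to the compact convex set
$$C_\infty=\Big\{\int_{I\times\Omega}\sum_i\alpha_i(\tau,\omega)\big(h_{\tau,v_i}+\omega_i\big)\,d\tau\,d\omega\Big\}.$$
This set has the following property.

$(**)$ If $\Pi,\tilde\Pi\in\mathbb R^{N+m}$ are linearly independent and, for some $\xi$, the element $\bar h$ maximizes both $\Pi h(\xi)$ and $\tilde\Pi h(\xi)$ over $h\in C_\infty$, then $\bar h=\int h_{\tau,v_i}\,d\tau$ for some $i$.

To see this, put $H_i=\Pi(h_{\tau,v_i}(\xi)+\omega_i)$ and define $\tilde H_i$ likewise. Almost everywhere, the weights representing $\bar h$ are carried by indices that maximize both $H_i$ and $\tilde H_i$. By continuity, wherever an index is the unique maximizer for $H$, it is a maximizer for $\tilde H$.

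Suppose that $i\ne k$ both maximize $H$ at some point. Choose $y$ with $\Pi y>0>\tilde\Pi y$. Moving $\omega_i$ slightly along $y$ makes $i$ the unique maximizer for $H$ and lowers $\tilde H_i$. So $\tilde H_i>\tilde H_k$ at the original point. By symmetry $\tilde H_k>\tilde H_i$, which is absurd.

The maximizer is therefore unique everywhere. It is constant because $I\times\Omega$ is connected. Since $\omega_i$ has mean zero, $(**)$ follows.

*Step 3: oscillation in the state.* Consider the finitely many points $\xi_*$ of $\Lambda/j$ within distance $1$ of $\Xi$. Surround them by closed balls of radius $r_j\le1/j$. Take $r_j$ so small that, for each $i$, their images under $\ell_{N+i}$ are disjoint and have total length at most $1/j$.

By Chebyshev's estimate for monic polynomials, there are numbers $t(\xi_*)\in[0,\beta]$ with
$$\big|\det\big(\xi_*^2/\eta+(t(\xi_*)-1)\mathrm{Id}\big)\big|\ge(\beta/4)^{N_0}.\tag{8}$$
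Choose $s_{ij}\in C^1(\mathbb R)$ with $|s_{ij}|\le2/j$ and $|s_{ij}'|\le\beta$, such that $s_{ij}'=t(\xi_*)$ on the $\ell_{N+i}$-image of the ball about $\xi_*$. Put
$$S_j(\xi)=\sum_{i=1}^{N_0}s_{ij}(\ell_{N+i}\xi)\,b_i.$$
Then $\|S_j'\|=O(\beta)$, and $\partial S_j^1/\partial\xi^1=t(\xi_*)\mathrm{Id}$ on the ball about $\xi_*$.

Next, take a triangular wave with slopes $\pm1$ and corners at $\mathbb Z/j$. Round its corners to obtain $\theta_j\in C^1(\mathbb R)$ with $|\theta_j|\le1/j$ and $|\theta_j'|\le1$. Do this on intervals so short that
$$\xi\in\Xi,\quad\max_{i\le N}|\theta_j'(\ell_i\xi)|<1\quad\Longrightarrow\quad\xi\text{ lies in one of the balls}.\tag{9}$$

Let $p_j$ be the problem, realized as in Step 1, with reduced map
$$E_j(\xi,h)=h(\xi)+\Big(S_j(\xi),\ \varepsilon\sum_{i=1}^N\theta_j(\ell_i\xi)\,e,\ 0\Big),\qquad h\in C_j.$$
For small $\varepsilon,\beta,\eta$, all $p_j$ belong to $\mathcal O$.

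*Step 4: passage to the limit.* Suppose that every $p_j$ has a bad pair $(a\xi_j,\mu_j)$, and let $h_j\in C_j$ correspond to $\mu_j$. Restricted to $a\mathbb R^N$, inequality (3) gives the same inequality for $E_j$, with the constant $c_1=c/\max(1,\|a\|)$.

The second part of the proof of Theorem 1 uses only that the map is $C^1$ in the state and affine in a control ranging over a convex set. It therefore gives unit reduced multipliers $\Pi_j=(\hat\psi_j,\lambda_j)$ with $\langle\lambda_{1j},e\rangle\ge c_1$. Thus $h_j$ maximizes $\Pi_jh(\xi_j)$ on $C_j$, and
$$\Pi_jh_j'(\xi_j)+\hat\psi_jS_j'(\xi_j)+\varepsilon\langle\lambda_{1j},e\rangle\sum_{i=1}^N\theta_j'(\ell_i\xi_j)\,\ell_i=0.\tag{10}$$
Pass to a subsequence with $(\xi_j,h_j,\Pi_j)\to(\bar\xi,\bar h,\Pi)$. Then $\bar h$ maximizes $\Pi h(\bar\xi)$ on $C_\infty$.

The functions $S_j$ and $\theta_j$ tend to zero uniformly, and (3) involves no derivatives. Hence $(\bar\xi,\bar h)$ is feasible and satisfies the reduced inequality (3) for the map $(\xi,h)\mapsto h(\xi)$ on $\mathbb R^N\times C_\infty$. So it has a multiplier $\tilde\Pi\ne0$ of its own. In particular, $\bar h$ maximizes $\tilde\Pi h(\bar\xi)$ on $C_\infty$, and $\tilde\Pi\bar h'(\bar\xi)=0$.

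*Case 1: $\Pi$ and $\tilde\Pi$ are independent.* By $(**)$, $\bar h$ belongs to a constant control $v_i$. The Jacobian of $p_j$ at $(\xi_j,h_j)$ then differs by $O(\beta)+o(1)$ from one of the matrices in $(*)$. For small $\beta$ and large $j$ it is invertible, a contradiction.

*Case 2: they are dependent.* Then $\Pi\bar h'(\bar\xi)=0$, so the first term in (10) tends to zero. Consequently,
$$\limsup_j\max_{i\le N}|\theta_j'(\ell_i\xi_j)|=O(\beta/\varepsilon),$$
which is less than $1$ if $\beta$ is small relative to $\varepsilon$. By (9), for large $j$ the point $\xi_j$ lies in the ball about some $\xi_*$.

Put $M_j=\int\gamma_w^1(\tau,a(\tau)\xi_j,v)\,a^1(\tau)\,d\mu_j$. By (7), the second block of the state equation reads $\xi_j^2=\eta M_j+O(\eta^2)$. Once $r_j\le\eta^2$, we get $M_j=\xi_*^2/\eta+O(\eta)$. The Jacobian of $p_j$ is
$$\begin{pmatrix}M_j+(t(\xi_*)-1)\mathrm{Id}&O(1)\\O(\eta)&-\mathrm{Id}+O(\eta)\end{pmatrix},$$
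where $M_j=O(1)$ and the implied constants do not depend on $\varepsilon,\beta,\eta,j$. By (8), its determinant has modulus at least $(\beta/4)^{N_0}-O(\eta)$. This is positive for small $\eta$, again a contradiction.

Thus some $p_j$ has no bad pair. ∎

Theorems 2–4 together answer the question of the introduction.

**COROLLARY.** *Suppose that the convex hull of $V\subset\mathbb R^{n_0}$ is a polytope with at least two vertices. The least $k$ such that a generic problem in $\mathcal P^r$ has $\dim\ker A\le k$ at all its local solutions is*
$$k=0\quad\text{if }r=0,\qquad\qquad k=\lfloor\sqrt{d-1}\rfloor\quad\text{if }1\le r\le\infty.$$
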